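# The Onset of Linear Mode Connectivity: When Optimal Transport Aligns Trained Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independently trained networks can often be joined by a low-loss segment once their neurons are matched. In practice the matching is computed by optimal transport between weights or between activations, and its success depends on the method and on the length of training. We determine when these algorithms work for smooth multilayer perceptrons of any fixed depth, trained by SGD with weight decay $\lambda$ in the feature learning regime, on arbitrary bounded inputs. First, the error barrier of *every* permutation is equivalent to its squared activation mismatch. Activation matching is therefore optimal up to a constant factor after a training time that does not depend on the width $m$. Second, weight matching has a sharp threshold at time $t_*=\frac1{4\lambda}\log\frac m{\log m}$. Before $t_*$ it pairs deep neurons regardless of what they have learned, and leaves a barrier even when solved to global optimality. After $t_*$ it is optimal up to a constant factor. The barrier bounds hold up to a small additive error, outside a set of training times of bounded length.

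## 1 INTRODUCTION AND RELATED WORK

Averaging the weights of two trained networks is useful when the loss stays low on the segment between them. This property is called *linear mode connectivity* (LMC) (Frankle et al., 2020). Entezari et al. (2022) conjectured that it holds for independent runs of SGD once the hidden neurons are suitably permuted.

**Finding the permutation.** Much of the evidence comes from two algorithms. Weight matching (WM) pairs neurons with similar weights, and activation matching (AM) pairs neurons with similar outputs (Singh and Jaggi, 2020; Tatro et al., 2020; Ainsworth et al., 2023). Three observations about them call for an explanation.

1. The connectivity found by WM is absent at initialization and appears during training (Ainsworth et al., 2023).
2. WM can succeed while barely reducing the distance between the weights (Ito et al., 2025).
3. WM improves substantially when its cost is weighted by the covariance of the activations. Its performance also correlates with an approximate dimension of the weights (Ferbach et al., 2024).

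**Prior theoretical explanations.** Our starting point is Ferbach et al. (2024). They use Wasserstein convergence rates to prove LMC for wide trained two-layer networks, and for deep networks with independent neurons. They model feature learning by *assuming* that the weights are approximately low dimensional. Their lower bound concerns a matching cost rather than the barrier. Tatro et al. (2020), Zhou et al. (2023) and Lin et al. (2026) give conditions under which a good alignment yields a good path. We know of no earlier result that compares these algorithms with the best permutation on trained deep networks, or that locates the time at which WM starts to work.

**Contributions.**

- In Section 3, we show that the barrier is bounded above *and below* by the activation mismatch, for all permutations at once. Hence AM and the covariance method of Ferbach et al. approximate the optimal barrier within a constant factor.
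- In Section 4, we show that WM ignores the learned features as long as the updates are smaller than $(m\log m)^{-1/4}$ times what remains of the initialization. No independence between trained neurons is assumed, and the activation and optimizer are general.
- In Section 5, we prove our main result: WM passes from failure to near-optimality at time $t_*$. For layerwise WM the transition takes a bounded time.

## 2 PRELIMINARIES AND NOTATIONS

**Notations.** Write $|\cdot|$ for the Euclidean norm and $\|v\|_m=|v|/\sqrt m$. A network with $L\ge2$ hidden layers of width $m\ge d$ has parameters $\theta=(W^1,\dots,W^L,a)$ and computes
$$\phi^0=x\in\mathbb R^d,\qquad h^\ell=W^\ell\phi^{\ell-1},\qquad \phi^\ell=\sigma(h^\ell),\qquad f=W^{L+1}\phi^L,\quad W^{L+1}:=a^T/m .$$
Its risk is $R(\theta)=\mathbb E_P\,\mathcal L(f(x),y)$, and $\|f\|_\infty=\sup_{|x|\le1}|f(x)|$. We use the norms
$$\|\theta\|^2=\tfrac1m\|W^1\|_F^2+\sum_{\ell=2}^L\|W^\ell\|_F^2+\|a\|_m^2,\qquad \|\theta\|_{\rm op}=\max\Big\{\tfrac{\|W^1\|_{\rm op}}{\sqrt m},\ \max_{2\le\ell\le L}\|W^\ell\|_{\rm op},\ \|a\|_m\Big\}.$$

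**Assumption 1.** Under $P$, $|x|\le1$. The activation is odd and $C^2$, with $\sigma'>0$ and $|\sigma|,|\sigma'|,|\sigma''|\le1$. The loss is nonnegative, convex and $C^2$ in its first argument, with $|\mathcal L'|,|\mathcal L''|\le1$ and $\mathcal L(0,y)\le1$.

An example is $\tanh$ with the logistic loss. The law $P$ may be a population or a training set.

**Training.** Initially $W^1$ and $a$ have standard Gaussian entries, and $W^\ell=G^\ell/\sqrt m$ for $2\le\ell\le L$ with $G^\ell$ standard Gaussian, all independent. For $\lambda\in(0,1]$, $\eta\le1/2$ and i.i.d. samples from $P$,
$$\theta_{k+1}=(1-\eta\lambda)\theta_k-\eta\,\nabla\mathcal L(f(x_k;\theta_k),y_k).\tag{SGD}$$
Gradients are taken for the inner product of $\|\cdot\|$. This is the maximal update scaling of Yang and Hu (2021). The training time is $t=\eta k$, and we write
$$\theta_k=\alpha_k\theta_0+\Delta_k,\qquad\alpha_k=(1-\eta\lambda)^k.$$

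Networks $A$ and $B$ are two independent runs stopped at step $k$. The event $\Omega$ that both initializations satisfy $\|\theta_0\|_{\rm op}\le3$ has probability at least $1-Ce^{-cm}$. Constants $c,C>0$ depend only on $L,\lambda,\sigma$ and may change between lines. "With high probability" means with probability tending to one as $m\to\infty$.

**Barriers.** A tuple $\Pi=(\Pi_1,\dots,\Pi_L)$ of permutation matrices acts by $W^\ell\mapsto\Pi_\ell W^\ell\Pi_{\ell-1}^T$. Here $\Pi_0$ and $\Pi_{L+1}$ are identities, and $(\Pi_\ell v)_i=v_{\pi_\ell(i)}$. Define
$$\mathcal B(\Pi)=\max_{s\in[0,1]}\Big\{R\big((1-s)\theta_A+s\,\Pi\theta_B\big)-(1-s)R(\theta_A)-sR(\theta_B)\Big\},\qquad\mathcal B^*=\min_\Pi\mathcal B(\Pi).$$

**Matching algorithms.** Put
$$Q_\ell(\Pi)=\|W_A^\ell-\Pi_\ell W_B^\ell\Pi_{\ell-1}^T\|_F^2,\qquad Q=\sum_{\ell=1}^{L+1}Q_\ell,\qquad D(\Pi)^2=\sum_{\ell=1}^L\mathbb E_P\|\phi_A^\ell-\Pi_\ell\phi_B^\ell\|_m^2 .$$
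Ties are broken by a fixed rule. We consider three forms of plain weight matching.

- *Layerwise WM* chooses $\Pi_\ell$ to minimize $Q_\ell$, successively for $\ell=1,\dots,L$. This is the naive method of Ferbach et al.
- *Global WM* minimizes $Q$ exactly. This is the objective of Ainsworth et al.
- *Coordinate WM* starts from the identity and minimizes $Q$ over one $\Pi_\ell$ at a time. It uses the cyclic order $1,\dots,L$ and a fixed number $J\ge L$ of steps.

We compare them with three other methods.

- *AM* minimizes $D$.
- *Covariance WM* (Ferbach et al.) successively minimizes $\mathbb E_P\|(W_A^\ell-\Pi_\ell W_B^\ell\Pi_{\ell-1}^T)\phi_A^{\ell-1}\|_m^2$.
- *Update matching* is layerwise WM applied to $\Delta_A$ and $\Delta_B$.

## 3 THE BARRIER IS EQUIVALENT TO A TRANSPORT COST

Let $\nu_A^\ell$ and $\nu_B^\ell$ be the empirical measures of the neurons of layer $\ell$, viewed as functions in $L^2(P)$. By Birkhoff's theorem,
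$$\mathcal W^2:=\min_\Pi D(\Pi)^2=\sum_{\ell=1}^L\mathcal W_2^2(\nu_A^\ell,\nu_B^\ell).$$

> **Theorem 3.1.** Under Assumption 1, there are random variables $\delta_k\in[0,C]$ satisfying
> $$\eta\sum_{k\le N}\mathbb E[\mathbf 1_\Omega\,\delta_k^2]\le C(1+\eta^2N)\quad\text{for all }N,\tag{1}$$
> such that on $\Omega$, at every step $k$ and for every $\Pi$,
> $$c\,D(\Pi)^2-C\delta_k\le\mathcal B(\Pi)\le C\,D(\Pi)^2+C\delta_k .$$
> In particular, $c\,\mathcal W^2-C\delta_k\le\mathcal B^*\le C\,\mathcal W^2+C\delta_k$.

> **Corollary 3.2.** On $\Omega$, the outputs of AM, covariance WM and update matching satisfy $\mathcal B(\Pi)\le C\mathcal B^*+C\delta_k$.

**Discussion.** The variable $\delta_k$ measures how far the runs are from stationarity. Up to time $1/\eta$, (1) shows that it is small in mean square outside a set of times whose length does not depend on $m$. At such times a permutation can remove the barrier only by aligning the neurons. So the transport viewpoint loses at most a constant factor, and $L$ linear assignment problems approximate the joint search over all layers. Proofs are in Appendix B.

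## 4 WEIGHT MATCHING IS BLIND TO SMALL UPDATES

This section does not use Assumption 1.

**Assumption 2.** The two networks are independent. Each has $W^\ell=\alpha G^\ell/\sqrt m+\Delta^\ell$ for $2\le\ell\le L$, with $\alpha>0$ deterministic. Training accesses each $G^\ell$ only through at most $q\le m^{0.9}$ adaptively chosen products $G^\ell v$ or $(G^\ell)^Tv$. Let $\mathcal F$ be generated by these products and by all other randomness of the run, which is independent of the $G^\ell$. Then $W^1$, $W^{L+1}$ and the $\Delta^\ell$ are $\mathcal F$-measurable. With high probability, $\|\Delta^\ell\|_F\le K$ and $\|W^{L+1}\|_F\le K$.

The access condition holds for SGD, momentum and Adam, with or without decoupled weight decay. There $q$ is twice the number of samples processed.

A *feature of layer $\ell$* is an $\mathcal F$-measurable vector $u\in[-1,1]^m$ whose coordinates are exchangeable given $W^1,\dots,W^{\ell-1}$. An example is a bounded function of each neuron's response to an input. For features $u$ of $A$ and $v$ of $B$, let $\bar u=\frac1m\sum_iu_i$ and
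$$\operatorname{cov}_\Pi(u,v)=\frac1m\sum_i(u_i-\bar u)\,v_{\pi_\ell(i)},\qquad\tau=\alpha^2\sqrt{\frac m{\log m}}.$$

> **Theorem 4.1.** Under Assumption 2, let $u,v$ be features of a layer $\ell\in\{2,\dots,L\}$.
>
> (a) For layerwise WM and global WM, $\mathbb E|\operatorname{cov}_\Pi(u,v)|\le CK\tau^{-1/2}+o(1)$, with $C$ depending only on $L$.
>
> (b) For coordinate WM, $\mathbb E|\operatorname{cov}_\Pi(u,v)|=o(1)$ if $\tau\ge K^2(\log m)^{4J}$. This holds for any order of the $J$ steps chosen independently of the networks.

**Discussion.** When $\tau\gg K^2$, matched neurons have asymptotically uncorrelated features, as under a random permutation. Without weight decay $\alpha=1$, so this happens whenever the updates stay bounded.

The scale $\tau$ has a simple heuristic origin. The initialization gives each permutation a random score, with maximum of order $\alpha^2\sqrt{m\log m}$. Only a fraction $e^{-cm}$ of the permutations align the features. Restricting to them lowers the maximum by about $\tau$, while the updates can repay at most about $K^2$. The proof is in Appendix C.

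## 5 THE ONSET TIME OF LMC

Set
$$t_*=\frac1{4\lambda}\log\frac m{\log m}.$$

> **Theorem 5.1.** Suppose Assumption 1 holds and $m^{-3/4}\le\eta\le(\log m)^{-2}$. For every $\varepsilon>0$ there is $w$, independent of $m$, such that the following holds for all large $m$. There is a deterministic set $\mathcal X$ of steps with $\eta|\mathcal X|\le w$. At each step $k\notin\mathcal X$ with $t=\eta k\le\log^2m$, with probability at least $1-\varepsilon$:
>
> (i) AM, covariance WM and update matching satisfy $\mathcal B(\Pi)\le C\mathcal B^*+\varepsilon$.
>
> (ii) If $t\le t_*-w$, layerwise WM and global WM satisfy $\mathcal B(\Pi)\ge c\|f_A\|_\infty^2-\varepsilon$.
>
> (iii) If $t\ge t_*+w$, layerwise WM satisfies $\mathcal B(\Pi)\le C\mathcal B^*+\varepsilon$.
>
> (iv) With $t_*\pm w$ replaced by $t_*\pm w\log\log m$, (ii) and (iii) hold for all three forms of plain WM.

The next result shows that the transition is not vacuous.

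> **Proposition 5.2.** (a) For every $\zeta>0$ there is $p>0$, independent of $m$ and $k$, such that $\mathbb P(\mathcal B^*\le\zeta+C\delta_k)\ge p-\mathbb P(\Omega^c)$.
>
> (b) Let $P$ be supported on $n$ points and let $\eta\le m^{-2/3}$. Suppose $\|\nabla_aR(\theta_0)\|_m\ge\gamma>0$ with high probability. There are $\lambda_0,c_0>0$, depending on $L,n,\gamma$, such that for each fixed $\lambda\le\lambda_0$, with high probability $\|f_A\|_\infty\ge c_0$ at all times $1\le t\le\log^2m$.

The hypothesis in (b) holds if the limiting Gram matrix of $\phi^L$ at initialization is nonsingular and $\mathbb E[\mathcal L'(0,y)\mid x]$ is not identically zero.

**Discussion.** In the setting of (b), take $\zeta$ small and then $\varepsilon$ small. At each non-exceptional time $t\ge1$, with probability bounded away from zero, a nearly flat segment exists and AM finds it. WM misses it before $t_*$ and finds it afterwards. A late onset of LMC in an experiment can thus be caused by the matching algorithm alone. The theorem also predicts that, at a fixed training time, WM fails once $m/\log m\gg e^{4\lambda t}$.

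**Link with the approximate dimension.** Ferbach et al. measure $\operatorname{Dim}=\operatorname{tr}(S)^2/\operatorname{tr}(S^2)$ for $S=W^\ell(W^\ell)^T$. For $2\le\ell\le L$ and $t=t_*+O(1)$, we still have $\operatorname{Dim}=(\frac12+o(1))m$, as at initialization. Moreover, no permutation changes $Q_\ell$ by more than a fraction $o(1)$. So WM starts to work while the matched weights are far apart, in line with Ito et al. A time $O(\log\log m)$ later, $\operatorname{Dim}=o(m)$, provided $\|f\|_\infty$ stays bounded below (Appendix D.4). The dimension therefore falls at the same time $t_*$ to leading order, in line with the correlation that Ferbach et al. observed.

## 6 DISCUSSION

For deep networks trained with weight decay, the optimal barrier is equivalent to a transport cost between neuron functions. Activation and covariance matching recover it up to a constant factor after a bounded time. Plain weight matching must wait until the initialization has shrunk by a factor $(\log m/m)^{1/4}$. Matching the updates removes this delay and needs no data.

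The results have limits. We do not prove that $\mathcal B^*$ is small with probability close to one. The barrier bounds concern smooth odd activations without biases, and their constants degrade quickly with $L$ and $1/\lambda$. Coordinate WM is analyzed for a fixed number of steps, whereas Ainsworth et al. run it to convergence in a random order.

## A EXTENDED RELATED WORK

Several tools below come from elsewhere. Bounding a barrier from above by smoothness is standard; see for instance Lin et al. (2026). Lemma C.1 is the Gaussian conditioning technique of Bolthausen (2014). Lemma C.4 is in the spirit of perturbation arguments for Gaussian maxima (Chatterjee, 2014) and of smoothed analysis (Beier and Vöcking, 2006). Appendix D.2 groups similar neurons, as Ferbach et al. do, and uses the greedy bound for Gaussian assignment (see Mordant and Segers, 2021).

We also use two classical facts.

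- *Sudakov–Fernique* (Adler and Taylor, 2007). If finite centered Gaussian processes satisfy $\mathbb E(X_p-X_{p'})^2\le\mathbb E(Y_p-Y_{p'})^2$ for all $p,p'$, then $\mathbb E\max X\le\mathbb E\max Y$.
- The expected maximum $e_j$ of $j$ independent standard Gaussians satisfies $e_j^2=2\log j-\log\log(3j)+O(1)$. Hence, for $1\le j\le m$ and $m\ge2$,
$$e_m-e_j\le C\,\frac{1+\log(m/j)}{\sqrt{\log m}}.\tag{2}$$

## B PROOFS FOR SECTION 3

### B.1 A regular approximation of the trajectory

Let $\|\theta\|_\infty$ be the largest of the numbers $|W^1_{i:}|$, $|a_i|$ and $m|W_{ij}^\ell|$ for $2\le\ell\le L$. Then $\|\theta\|_{\rm op}\le\|\theta\|\le\sqrt{L+1}\,\|\theta\|_\infty$. The backward pass is
$$b^L=\sigma'(h^L)\odot a,\qquad b^\ell=\sigma'(h^\ell)\odot(W^{\ell+1})^Tb^{\ell+1},\tag{3}$$
and the gradient on one sample is
$$g(\theta)=\mathcal L'(f,y)\,\Big(b^1x^T,\ \tfrac1mb^2(\phi^1)^T,\dots,\tfrac1mb^L(\phi^{L-1})^T,\ \phi^L\Big).\tag{4}$$

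**Lemma B.1.** Suppose $\|\theta\|_{\rm op}\le K$ and $\|\theta'\|_\infty\le K$. For every sample, $\|h^\ell-h'^\ell\|_m$, $|f-f'|$ and $\|g(\theta)-g(\theta')\|$ are at most $C_K\|\theta-\theta'\|_{\rm op}$.

*Proof.* The forward bounds follow from $\|h^\ell-h'^\ell\|_m\le\|\theta-\theta'\|_{\rm op}+K\|h^{\ell-1}-h'^{\ell-1}\|_m$, where the last term is absent for $\ell=1$.

Write (3) as $b=\sigma'(h)\odot\beta$. For $\theta'$, all coordinates of $\beta'$ are bounded by $C_K$, by downward induction. Thus
$$\|b-b'\|_m\le\|\beta-\beta'\|_m+C_K\|h-h'\|_m .$$
A second downward induction gives $\|b^\ell-b'^\ell\|_m\le C_K\|\theta-\theta'\|_{\rm op}$. Conclude with (4) and $\|\frac1muv^T\|_F=\|u\|_m\|v\|_m$. ∎

Define $\bar\theta_0=0$ and $\bar\theta_{k+1}=(1-\eta\lambda)\bar\theta_k-\eta\bar g_k$. Here $\bar g_k$ is given by (3) and (4) with the forward pass of $\theta_k$, but with the weights $\bar a_k,\bar W_k^\ell$ in (3). Set
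$$\rho=1-\tfrac{\eta\lambda}2,\qquad F=R+\tfrac\lambda2\|\cdot\|^2,\qquad\delta_k=\rho^k+\|\nabla F(\bar\theta_{A,k})\|+\|\nabla F(\bar\theta_{B,k})\| .$$

**Lemma B.2.** There is $K=K(L,\lambda)$ such that, always, $\|\bar\theta_k\|_\infty\le K$ and the nuclear norms satisfy $\|\bar W_k^\ell\|_*\le K$ for $2\le\ell\le L$. On $\Omega$,
$$\|\Delta_k-\bar\theta_k\|+\|\theta_k-\bar\theta_k\|_{\rm op}\le C\rho^k.\tag{5}$$
Moreover, $\delta_k\le C$ and (1) holds.

*Proof.* Each block of $-\bar\theta_k$ is a positive combination of the corresponding blocks of the $\bar g_j$, with total weight at most $1/\lambda$. Hence $|\bar a_i|\le1/\lambda$. If the blocks above layer $\ell$ are bounded in $\|\cdot\|_\infty$, then $\bar b^\ell$ has bounded coordinates. By (4), block $\ell$ then obeys the stated bounds. This also gives $\delta_k\le C$.

We prove (5) by downward induction. The output blocks of $\Delta_k$ and $\bar\theta_k$ agree. Suppose the blocks of $\Delta_k-\bar\theta_k$ above layer $\ell$ have norm at most $C\rho^k$ for all $k$. Since $\alpha_k\le\rho^k$, the same blocks of $\theta_k-\bar\theta_k$ have operator norm at most $C\rho^k$. The two backward passes use the same factors $\sigma'(h)$, so $\|b^\ell-\bar b^\ell\|_m\le C\rho^k$. The error $r_k$ in block $\ell$ therefore satisfies
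$$r_0=0,\qquad r_{k+1}\le(1-\eta\lambda)r_k+C\eta\rho^k .$$
This gives $r_k\le(2C/\lambda)\rho^k$ and proves (5).

The same argument and Lemma B.1 give $\|\bar g_k-g(\bar\theta_k)\|\le C\rho^k$. By Lemma B.1, $\nabla F$ is Lipschitz on the convex set $\{\|\theta\|_\infty\le K\}$. On $\Omega$, averaging over the next sample yields
$$\mathbb E_kF(\bar\theta_{k+1})\le F(\bar\theta_k)-\tfrac\eta2\|\nabla F(\bar\theta_k)\|^2+C\eta\rho^{2k}+C\eta^2 .$$
Sum over $k$, using $F\ge0$, $F(0)\le1$ and $\eta\sum_k\rho^{2k}\le2/\lambda$. ∎

We enlarge $K$ so that also $\|\Delta_k\|,\|\theta_k\|_{\rm op}\le K$ on $\Omega$.

### B.2 Proof of Theorem 3.1

Work on $\Omega$ and drop the index $k$. Put $u=\bar\theta_A$, $v=\Pi\bar\theta_B$ and $\Lambda(\Pi)=\|u-v\|$. For $1\le\ell\le L$, let $c_\ell(\Pi)$ be the squared norm of block $\ell$ of $u-v$. Let $\bar D_\ell^2=\mathbb E_P\|\phi_u^\ell-\phi_v^\ell\|_m^2$ and $\bar D^2=\sum_\ell\bar D_\ell^2$. By (5) and the forward pass, with $\bar D_0=0$,
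$$|D-\bar D|\le C\delta,\qquad\bar D_\ell\le\sqrt{c_\ell}+K\bar D_{\ell-1}.\tag{6}$$

**Step 1: the barrier is equivalent to $\Lambda^2$.** Let
$$\psi(s)=R(u+s(v-u))-(1-s)R(u)-sR(v).$$
By (5), $|\mathcal B(\Pi)-\max\psi|\le C\delta$. Let $H\ge1$ be a Lipschitz constant of $\nabla R$ on $\{\|\theta\|_\infty\le K\}$. Then $\psi(0)=\psi(1)=0$ and $\psi'$ is $H\Lambda^2$-Lipschitz. Hence $\max\psi\le H\Lambda^2/8$.

Since $\nabla R(\theta)=\nabla F(\theta)-\lambda\theta$ and $F$ is permutation invariant,
$$\psi'(0)-\psi'(1)=\langle\nabla R(u)-\nabla R(v),v-u\rangle\ge\lambda\Lambda^2-\delta\Lambda .$$
With $s=\lambda/(2H)$, Taylor's formula at both endpoints gives
$$\psi(s)+\psi(1-s)\ge s(\lambda\Lambda^2-\delta\Lambda)-Hs^2\Lambda^2\ge\frac{\lambda^2}{4H}\Lambda^2-C\delta .$$
Therefore
$$c\Lambda^2-C\delta\le\mathcal B(\Pi)\le C\Lambda^2+C\delta.\tag{7}$$

**Step 2: the activations determine the weights.** We show that
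$$\Lambda\le C(\bar D+\delta).\tag{8}$$
Write $u=(W_u,a_u)$ and $v=(W_v,a_v)$. The map $a\mapsto F(W_u,a)$ is $\lambda$-strongly convex, so
$$\lambda\|a_u-a_v\|_m\le\delta+\|\nabla_aR(W_u,a_v)-\nabla_aR(W_v,a_v)\|_m\le\delta+C\bar D_L .$$
Thus the outputs, and hence the factors $\mathcal L'$, differ by at most $C(\bar D+\delta)$ in $L^2(P)$.

All preactivations of $u$ and $v$ lie in $[-K,K]$, where $\sigma'$ is bounded below. So $|\sigma'(h_u)-\sigma'(h_v)|\le C|\phi_u-\phi_v|$ coordinatewise. In particular, $b^L_u-b^L_v$ has norm at most $C(\bar D+\delta)$ in $L^2(P;\|\cdot\|_m)$.

Suppose such a bound holds for $b_u^\ell-b_v^\ell$. By (4), it holds for block $\ell$ of $\nabla R(u)-\nabla R(v)$. By the identity $\lambda\theta=\nabla F(\theta)-\nabla R(\theta)$, it holds for block $\ell$ of $u-v$. By (3) and the coordinate bounds, it holds for $b_u^{\ell-1}-b_v^{\ell-1}$. Downward induction proves (8).

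Finally, (6) gives $\bar D\le C\Lambda$. The theorem follows from (6)–(8) and $\delta^2\le C\delta$. ∎

### B.3 Proof of Corollary 3.2

Let $\Pi^*$ minimize $D$.

**Lemma B.3.** Suppose that each $\Pi_\ell$ minimizes $c_\ell$, given $\Pi_{\ell-1}$, up to an additive error $\zeta$. Then on $\Omega$,
$$\Lambda(\Pi)^2\le C(\mathcal W^2+\delta+\zeta),\qquad\mathcal B(\Pi)\le C(\mathcal B^*+\delta+\zeta).$$

*Proof.* Apply (8) to the tuple $(\Pi_1,\dots,\Pi_{\ell-1},\Pi_\ell^*,\dots,\Pi_L^*)$. This gives
$$c_\ell(\Pi)\le\zeta+C\Big(\sum_{j<\ell}\bar D_j(\Pi)^2+\mathcal W^2+\delta\Big).$$
By (6) and induction, $\bar D_\ell(\Pi)^2\le C(\mathcal W^2+\delta+\zeta)$ for all $\ell$. Conclude by (8), (7) and Theorem 3.1. ∎

For AM, the corollary follows directly from Theorem 3.1. For update matching, (5) allows us to apply Lemma B.3 with $\zeta=C\rho^k$.

For covariance WM, let $p_\ell(\Pi_\ell)^2=\mathbb E_P\|h_A^\ell-\Pi_\ell h_B^\ell\|_m^2$ and $p_0=0$. The square root of the objective at layer $\ell$ differs from $p_\ell$ by at most $Kp_{\ell-1}(\Pi_{\ell-1})$. Hence
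$$p_\ell(\Pi_\ell)\le p_\ell(\Pi_\ell^*)+2Kp_{\ell-1}(\Pi_{\ell-1}).$$
By Lemma B.1, (5) and (8), $p_\ell(\Pi_\ell^*)\le C(\mathcal W+\delta)$. Thus $D(\Pi)\le C(\mathcal W+\delta)$, and Theorem 3.1 applies. ∎

## C PROOFS FOR SECTION 4

In this appendix, constants depend only on $L$.

### C.1 Separating the initialization from the features

**Lemma C.1.** On an enlarged probability space there are independent standard Gaussian matrices $\tilde G^2,\dots,\tilde G^L$, independent of $\mathcal F$, such that $G^\ell$ is determined by $(\mathcal F,\tilde G^\ell)$ and $\mathbb E\|G^\ell-\tilde G^\ell\|_F^2\le2qm$.

*Proof.* The products reveal the projection of $G^\ell$ on an $\mathcal F$-measurable subspace $V_\ell\subset\mathbb R^{m\times m}$ of dimension at most $qm$. By induction on the queries, given $\mathcal F$ the projections $P_{V_\ell^\perp}G^\ell$ are independent standard Gaussians on the spaces $V_\ell^\perp$.

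Take fresh standard Gaussian matrices $\hat G^\ell$ and set $\tilde G^\ell=P_{V_\ell^\perp}G^\ell+P_{V_\ell}\hat G^\ell$. We have $\mathbb E\|P_{V_\ell}G^\ell\|_F^2=m^2-\mathbb E\dim V_\ell^\perp=\mathbb E\dim V_\ell$. So the expected squared distance is $2\,\mathbb E\dim V_\ell$. ∎

Apply the lemma independently to $A$ and $B$. At layer $\ell$, write $[U,V]=\langle U,\Pi_\ell V\Pi_{\ell-1}^T\rangle_F$. Minimizing $Q_\ell$ amounts to maximizing $S_\ell=\alpha^{-2}[W_A^\ell,W_B^\ell]$. For $2\le\ell\le L$, put $X_\ell=\frac1m[\tilde G_A^\ell,\tilde G_B^\ell]$.

**Lemma C.2.** With high probability, for all $\Pi$ and $2\le\ell\le L$,
$$|X_\ell|\le C\sqrt{m\log m},\qquad\big|S_\ell-X_\ell-\alpha^{-2}[\Delta_A^\ell,\Delta_B^\ell]\big|\le6K\alpha^{-1}\sqrt{\log m}+m^{0.47},\tag{9}$$
and
$$\sum_{\ell=2}^L|S_\ell-X_\ell|+|S_{L+1}|\le\kappa:=C(K^2\alpha^{-2}+m^{0.47}).\tag{10}$$

*Proof.* Let $G$ be standard Gaussian and independent of $V$. A union bound over the $(m!)^2$ pairs of permutations gives $\max|[G,V]|\le3\sqrt{m\log m}\,\|V\|_F$ with high probability. This bounds $X_\ell$.

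The difference in (9) equals
$$\frac{[G_A,\Delta_B]+[\Delta_A,G_B]}{\alpha\sqrt m}+\frac{[G_A-\tilde G_A,G_B]+[\tilde G_A,G_B-\tilde G_B]}m .$$
Each bracket pairs a standard Gaussian matrix from one run with a matrix from the other run, so the same bound applies. By Markov's inequality, $\|G-\tilde G\|_F\le m^{0.96}$ with high probability. This proves (9). For (10), use $6K\alpha^{-1}\sqrt{\log m}\le K^2\alpha^{-2}+9\log m$. ∎

Let $d_H$ be the Hamming distance between permutations.

**Lemma C.3.** With high probability, a standard Gaussian $m\times m$ matrix $G$ satisfies $\|G\|_F\le2m$ and, for all permutation matrices,
$$\|\Pi G\Pi'^T-\hat\Pi G\hat\Pi'^T\|_F^2\ge\tfrac m3\max\{d_H(\Pi,\hat\Pi),d_H(\Pi',\hat\Pi')\}.$$

*Proof.* The norm bound is the law of large numbers. For the second bound we may take $\hat\Pi=\hat\Pi'=I$. Let $j\ge1$ be the maximum on the right. The induced permutation of the entries moves at least $jm$ of them. Its cycles therefore contain $n\ge jm/3$ disjoint pairs, each formed by an entry and its image. These pairs contribute a variable distributed as $2\chi_n^2$, which is at least $n$ except with probability $e^{-n/16}$. There are at most $m^{2j}$ choices of $(\Pi,\Pi')$, and $\sum_{j\ge1}m^{2j}e^{-jm/48}\to0$. ∎

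### C.2 Near-maximizers of a Gaussian process

**Lemma C.4.** Let $Y_p=y_p+\langle g,z_p\rangle$ over a finite index set, with $g$ standard Gaussian and $y_p,z_p$ deterministic. For $\beta>0$, let $\mathcal A=\{p:Y_p\ge\max Y-\beta\}$.

(a) If $g'$ is an independent copy of $g$, then
$$\mathbb E\max_{p\in\mathcal A}\langle g',z_p\rangle\le\big(2\beta\,\mathbb E\max_p\langle g,z_p\rangle\big)^{1/2}.$$

(b) Suppose all $z_p$ have the same norm $r$. Given $\zeta>0$, call $p,p'$ neighbors if $|z_p-z_{p'}|^2\le2\zeta$. If each index has at most $N$ neighbors, then with $s=\beta/\zeta$,
$$\mathbb E\,\#\{p\in\mathcal A:\langle g,z_p\rangle\le M\}\le Ne^{sM+s^2r^2/2}.$$

*Proof.* (a) For $s>0$,
$$\max_p\big(Y_p+s\langle g',z_p\rangle\big)\ge\max Y-\beta+s\max_{p\in\mathcal A}\langle g',z_p\rangle .$$
Since $g+sg'$ has the law of $\sqrt{1+s^2}\,g$, the left side has mean at most $\mathbb E\max Y+\frac{s^2}2\mathbb E\max_p\langle g,z_p\rangle$. Take expectations and optimize over $s$.

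(b) Let $E_p$ be the set of values of $g$ for which $p$ is counted. Replacing $g$ by $g+sz_p$ increases $Y_p-Y_{p'}$ by $s|z_p-z_{p'}|^2/2$. This exceeds $\beta$ unless $p'$ is a neighbor of $p$. So on $E_p+sz_p$, the maximizer $\hat p$ (chosen by a fixed rule) is a neighbor of $p$. Comparing Gaussian densities gives
$$\mathbb P(E_p)\le e^{sM+s^2r^2/2}\,\mathbb P(\hat p\text{ is a neighbor of }p).$$
Sum over $p$. ∎

**Lemma C.5.** Let $u\in[-1,1]^m$ be exchangeable, let $T\subset[-1,1]^m$ be fixed, finite and nonempty, and let $g$ be standard Gaussian in $\mathbb R^m$. Then
$$\mathbb E\max_{z\in T}\Big|\sum_i(u_i-\bar u)z_i\Big|\le C\Big(\sqrt m+\mathbb E\max_{z\in T}\langle g,z\rangle\Big).$$

*Proof.* Condition on the empirical distribution of $u$ and draw $u'_1,\dots,u'_m$ independently from it. Realize $u$ as the arrangement with the same ranks as $u'$, breaking ties at random. Then $\frac1m\sum_i|u_i-u_i'|$ is the $L^1$ distance between the two distribution functions, whose mean is at most $m^{-1/2}$.

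For the independent variables $u_i'$, symmetrization bounds the left side by $C\,\mathbb E\max_T|\langle g,z\rangle|$. Finally, $\mathbb E\max_T|\langle g,z\rangle|\le\sqrt m+2\,\mathbb E\max_T\langle g,z\rangle$. ∎

### C.3 Proof of Theorem 4.1

Condition on $W_A^1$ and on all variables of run $B$. We may assume that each $\tilde G_B^\ell$ satisfies Lemma C.3. Put
$$g=(\tilde G_A^\ell)_{\ell=2}^L,\qquad z_\Pi=\big(\tfrac1m\Pi_\ell\tilde G_B^\ell\Pi_{\ell-1}^T\big)_{\ell=2}^L,\qquad Y_\Pi=S_1(\Pi_1)+\langle g,z_\Pi\rangle .$$
The vector $u$ is exchangeable and independent of $g$. The $z_\Pi$ have a common norm, at most $2\sqrt L$, and
$$|z_\Pi-z_{\hat\Pi}|^2\ge\frac1{3m}\max_{1\le j\le L}d_H(\Pi_j,\hat\Pi_j).\tag{11}$$
Also $\mathbb E\max_\Pi\langle g,z_\Pi\rangle\le C\sqrt{m\log m}$. Since $|\operatorname{cov}_\Pi|\le2$, events of vanishing probability contribute $o(1)$.

**Global WM.** By (10), with high probability the output lies in the set $\mathcal A$ of Lemma C.4 with $\beta=2\kappa$. This set is independent of $u$. By (11),
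$$|\Pi_\ell v-\hat\Pi_\ell v|^2\le12m\,|z_\Pi-z_{\hat\Pi}|^2.$$
Given $g$, apply Lemma C.5 to $T=\{\Pi_\ell v:\Pi\in\mathcal A\}$ and then Sudakov–Fernique. Averaging over $g$ with Lemma C.4(a) gives
$$\mathbb E\max_{\Pi\in\mathcal A}|\operatorname{cov}_\Pi(u,v)|\le\frac C{\sqrt m}\Big(1+\big(\kappa\sqrt{m\log m}\big)^{1/2}\Big)\le CK\tau^{-1/2}+o(1).$$

**Layerwise WM.** Condition also on $W_A^2,\dots,W_A^{\ell-1}$, which fixes $\Pi_{\ell-1}$. By Lemma C.1, $\tilde G_A^\ell$ remains standard Gaussian and independent of $u$, and $u$ remains exchangeable. Repeat the argument with the process $X_\ell$, indexed by $\Pi_\ell$ alone.

**Coordinate WM.** Successive steps reuse the same noise, so we split the noise into scales and spend one scale per step. Let $\omega=(\log m)^{-4}$. Write $g=\sum_{j=1}^Js_jg_j$, where $s_{j+1}=\omega s_j$ and $\sum_js_j^2=1$. The $g_j$ are independent standard Gaussians, independent of $u$. Let
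$$Y^j_\Pi=S_1(\Pi_1)+\sum_{i\le j}s_i\langle g_i,z_\Pi\rangle .$$

With high probability, $|\langle g_j,z_\Pi\rangle|\le M:=C\sqrt{m\log m}$ for all $j$ and $\Pi$. The hypothesis on $\tau$ gives $\kappa\le\omega s_JM$ for large $m$. By (10), the true score $\sum_{\ell=1}^{L+1}S_\ell$ is then within $3\omega s_jM$ of $Y^j$, for every $j$.

Let $\mathcal C_0$ contain only the identity tuple. To define $\mathcal C_j$, take each $\hat\Pi\in\mathcal C_{j-1}$ and consider the tuples that agree with it outside the layer updated at step $j$. Keep those that maximize $Y^j$ over this family up to $6\omega s_jM$ and satisfy $\langle g_j,z_\Pi\rangle\le M$. By induction, with high probability the $j$-th iterate lies in $\mathcal C_j$ for every $j$.

The set $\mathcal C_{j-1}$ depends only on $g_1,\dots,g_{j-1}$. Condition on these, and apply Lemma C.4(b) to $Y^j/s_j$ on each family, with $\beta=6\omega M$ and $\zeta=\sqrt\omega$. By (11) we may take $N=m^{6\zeta m}$. Hence
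$$\mathbb E|\mathcal C_j|\le e^{C\sqrt\omega\,m\log m}\,\mathbb E|\mathcal C_{j-1}|,\qquad\text{so}\qquad\mathbb E|\mathcal C_J|\le e^{CJm/\log m}.$$
Thus $\log|\mathcal C_J|=o(m)$ with high probability. The set $T=\{\Pi_\ell v:\Pi\in\mathcal C_J\}$ is independent of $u$, and the Gaussian maximum in Lemma C.5 has mean at most $\sqrt{2m\log|\mathcal C_J|}=o(m)$. That lemma finishes the proof. ∎

## D PROOFS FOR SECTION 5

### D.1 Theorem 5.1 before the threshold

For $t\le\log^2m$ we have $\eta t\le1$, so
$$\tau=\alpha_k^2\sqrt{m/\log m}\asymp e^{2\lambda(t_*-t)}.\tag{12}$$
Assumption 2 holds, with $q=2k\le2m^{3/4}\log^2m$ and with $K$ from Appendix B.1. All $o(1)$ terms below are uniform in $k$.

Let $\mathcal X$ be the set of steps in this range with $\mathbb E[\mathbf 1_\Omega\delta_k^2]>\varepsilon_1^3$, where $\varepsilon_1$ is a small multiple of $\varepsilon$. By (1), $\eta|\mathcal X|\le C\varepsilon_1^{-3}$. For $k\notin\mathcal X$, with probability at least $1-\varepsilon_1-o(1)$ the event $\Omega$ holds and $\delta_k\le\varepsilon_1$. Corollary 3.2 gives (i).

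Since $\sigma$ is odd, changing the sign of a neuron's incoming and outgoing weights commutes with the recursions for $\theta_k$ and $\bar\theta_k$. It also preserves the initial law. We call this the *sign symmetry*.

The vectors $u=\bar a_A/K$ and $v=\bar a_B/K$ are features of layer $L$. Sign symmetry gives $\mathbb E\bar u^2\le1/m$. Moreover,
$$\Lambda(\Pi)^2\ge\|\bar a_A-\Pi_L\bar a_B\|_m^2\ge\|\bar a_A\|_m^2-2K^2\big(|\operatorname{cov}_\Pi(u,v)|+|\bar u|\big).$$
On $\Omega$ we have $\|f_A\|_\infty\le\|a_A\|_m\le\|\bar a_A\|_m+3\delta_k$. By (7),
$$\mathcal B(\Pi)\ge c\|f_A\|_\infty^2-C\big(\delta_k+|\operatorname{cov}_\Pi(u,v)|+|\bar u|\big).$$
For $w$ large, Theorem 4.1, (12) and Markov's inequality give (ii) and the lower bound in (iv).

### D.2 Theorem 5.1 after the threshold

Let $t\ge t_*$. By (5) and (9), with high probability, uniformly in $\Pi$,
$$Q_\ell(\Pi)=\text{const}+c_\ell(\Pi)-2\alpha^2X_\ell(\Pi)+o(1),\qquad2\le\ell\le L.\tag{13}$$
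Here "const" does not depend on $\Pi$. Since $d$ is fixed, (5) also gives $Q_1/m=c_1+o(1)$. Finally, $Q_{L+1}=O(1/m)$.

**Layerwise WM.** Fix $\ell\ge2$ and $\gamma>0$. Condition on run $B$, on $\mathcal F_A$ and on the $\tilde G_A^j$ with $j<\ell$. This fixes $\Pi_{\ell-1}$, $\bar W_A^\ell$ and $\bar W_B^\ell$, and leaves $\tilde G_A^\ell$ standard Gaussian. Let $\pi^\circ$ minimize $c_\ell$ given $\Pi_{\ell-1}$.

Since $\|\bar W_A^\ell\|_*\le K$, its best rank-$r$ approximation has Frobenius error at most $K/\sqrt r$. The rows of this approximation lie in an $r$-dimensional ball of radius $K/\sqrt m$. Rounding them to a net gives a matrix within Frobenius distance $\gamma$ of $\bar W_A^\ell$ that has at most $N$ distinct rows, where $N$ depends only on $\gamma$ and $K$.

Group the neurons of $A$ by these rows, and call the group sizes $m_1,\dots,m_N$. Let $\mathcal T$ be the set of permutations obtained from $\pi^\circ$ by exchanging partners within groups. On $\mathcal T$ we have $c_\ell\le\min c_\ell+C\gamma$. Compare the output with the maximizer of $X_\ell$ over $\mathcal T$. By (13), the output minimizes $c_\ell$ up to
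$$C\gamma+2\alpha^2\Gamma+o(1),\qquad\Gamma:=\max_\pi X_\ell-\max_{\pi\in\mathcal T}X_\ell\ge0.\tag{14}$$

With high probability, all squared distances between distinct rows of $\tilde G_B^\ell$ lie in $2m[1-\chi,1+\chi]$, where $\chi=C\sqrt{\log m/m}$. The increments of $X_\ell$ then have variances within a factor $1\pm\chi$ of those of $m^{-1/2}\sum_iZ_{i\pi(i)}$, where the $Z_{ij}$ are independent standard Gaussians.

For this last process, maximizing each row separately bounds the expected maximum above by $\sqrt m\,e_m$. Choosing partners greedily, row by row in each group, bounds the expected maximum over $\mathcal T$ below by $m^{-1/2}\sum_b\sum_{j\le m_b}e_j$. Note that
$$\sum_b\sum_{j\le m_b}\log\frac mj\le\sum_bm_b\log\frac{em}{m_b}\le m\log(eN).$$
Sudakov–Fernique and (2) therefore give
$$\mathbb E\,\Gamma\le2\chi\sqrt m\,e_m+\frac1{\sqrt m}\sum_b\sum_{j\le m_b}(e_m-e_j)\le C\log(eN)\sqrt{\frac m{\log m}} .$$
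So $\mathbb E[\alpha^2\Gamma]\le C\tau\log(eN)$. Choose $\gamma$ small and then $w$ large. By (12) and Markov's inequality, with probability at least $1-\varepsilon_1-o(1)$ the error (14) is at most $\varepsilon_1$ in all layers. Lemma B.3 gives (iii).

**Global and coordinate WM.** If $t\ge t_*+w\log\log m$ with $w$ large, then $\alpha^2|X_\ell|\le C\tau\log m=o(1)$. Let $E(\Pi_1)=Q_1(\Pi_1)-\min Q_1\ge0$. By (13),
$$Q(\Pi)=\text{const}+E(\Pi_1)+\sum_{\ell=2}^Lc_\ell(\Pi)+o(1).$$

Call a tuple $\Pi'$ *good* if $E(\Pi_1')=o(1)$ and it satisfies the hypothesis of Lemma B.3 with $\zeta=o(1)$. If $\Pi'$ is good and $Q(\Pi)\le Q(\Pi')$, then
$$E(\Pi_1)+\sum_{\ell=2}^Lc_\ell(\Pi)\le C(\mathcal W^2+\delta_k)+o(1).$$
In particular $E(\Pi_1)=O(1)$. Hence $c_1(\Pi)\le\min c_1+o(1)\le C(\mathcal W^2+\delta_k)+o(1)$, by (8). Now (6) and Theorem 3.1 give $\mathcal B(\Pi)\le C(\mathcal B^*+\delta_k)+o(1)$.

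The layerwise solution is good, which settles global WM.

Coordinate WM never increases $Q$, so it suffices to show that its first sweep is good. Step $\ell$ of that sweep minimizes $Q_\ell+Q_{\ell+1}$ with $\Pi_{\ell+1}=I$. We check that $Q_{\ell+1}$ varies by $o(1)$ with $\Pi_\ell$. This is clear for $\ell=L$. For $\ell<L$, the variation is at most $4\|U^TV\|_*+o(1)$, where $U=\bar W_A^{\ell+1}$ and $V=\bar W_B^{\ell+1}$. By sign symmetry,
$$\mathbb E\|U^TV\|_F^2=\sum_i\mathbb E|U_{i:}|^2|V_{i:}|^2\le K^4/m .$$
Truncating $U$ to rank $r$ gives $\|U^TV\|_*\le\sqrt r\,\|U^TV\|_F+K^2/\sqrt r$. With $r=\lceil\sqrt m\rceil$, this tends to zero in probability. This proves (iv) and completes the proof of Theorem 5.1. ∎

### D.3 Proof of Proposition 5.2

(a) Every neuron of $\bar\theta_k$ is a $C$-Lipschitz function from the unit ball of $\mathbb R^d$ to $[-1,1]$. These functions form a compact set for the uniform norm. So the $L$-tuples of probability measures on this set form a compact set for the Wasserstein distance. Partition it into $N$ cells of diameter at most $r$, with $N$ independent of $m$ and $k$.

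The two runs are i.i.d., so they fall in the same cell with probability at least $1/N$. In that case $\min_\Pi\bar D\le Cr$. On $\Omega$, Theorem 3.1 then gives $\mathcal B^*\le Cr^2+C\delta_k$. Choose $r$ so that $Cr^2\le\zeta$.

(b) Work on $\Omega$. Numbered constants do not depend on $\lambda$. Put
$$V_k=R(\theta_k)+\tfrac\lambda2\|\Delta_k\|^2,\qquad p_k=\nabla R(\theta_k)+\lambda\Delta_k .$$
For bounded martingale differences $\xi_k$,
$$\Delta_{k+1}-\Delta_k=-\eta(p_k+\xi_k),\qquad\theta_{k+1}-\theta_k=-\eta(p_k+\xi_k+\lambda\alpha_k\theta_0).$$

On $\{\|\theta\|_{\rm op}\le K\}$, the second derivative of $R$ in a direction $v$ is at most $C\sqrt m\,\|v\|_{\rm op}^2$ in absolute value. To see this, differentiate the forward pass twice and use $\|z\odot z\|_m\le\sqrt m\,\|z\|_m^2$. The second-order terms in the increments of $V$ therefore sum to $O(\eta\sqrt m\log^2m)=o(1)$. By Doob's inequality, the martingale $\eta\sum_j\langle p_j,\xi_j\rangle$ is uniformly $o(1)$ with high probability. Hence
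$$V_k=V_0-\eta\sum_{j<k}\|p_j\|^2-\sum_{j<k}\eta\lambda\alpha_j\langle\nabla R(\theta_j),\theta_0\rangle+o(1).$$

Each block of $\nabla R$ has rank at most $n$, and $\|\theta_0\|_{\rm op}\le3$. Thus
$$|\langle\nabla R(\theta_j),\theta_0\rangle|\le C_1\|\nabla R(\theta_j)\|\le C_1\big(\|p_j\|+\sqrt{2\lambda V_j}\big).$$
Using Young's inequality and $\sum_j\eta\lambda\alpha_j\le1$, we obtain
$$V_k\le V_0-\frac\eta2\sum_{j<k}\|p_j\|^2+C_1^2\lambda+C_1\sqrt{2\lambda\max_jV_j}+o(1).$$
As $V_0\le4$, this bounds $\max_jV_j$ independently of $\lambda$. The two terms containing $C_1$ are then at most $C_2\sqrt\lambda$.

By (4), gradients are bounded independently of $\lambda$ while $\|\theta_j\|_{\rm op}\le4$. So $\|\Delta_j\|+\|\theta_j-\theta_0\|_{\rm op}\le C_3\eta j$ during an initial time interval that does not depend on $\lambda$. The map $\nabla_aR$ involves only the forward pass and is Lipschitz for $\|\cdot\|_{\rm op}$ on this set. Hence $\|p_j\|\ge\gamma/2$ for $\eta j\le t_0$, where $t_0=t_0(L,\gamma)\in(0,1]$. For $t\ge1$ this gives
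$$R(\theta_k)\le R(\theta_0)-\gamma^2t_0/8+C_2\sqrt\lambda+o(1).$$

The initial output is conditionally centered Gaussian with variance at most $1/m$. So $R(\theta_0)=R(0)+o(1)$ with high probability. Finally, $R(0)-R(\theta_k)\le\|f_A\|_\infty$. Take $c_0=\gamma^2t_0/16$ and $\lambda_0$ small. ∎

### D.4 The approximate dimension

Fix $2\le\ell\le L$. We have $\operatorname{Dim}=\|W^\ell\|_F^4/\|W^\ell\|_4^4$, where $\|\cdot\|_4$ is the Schatten 4-norm. With high probability,
$$\|G^\ell/\sqrt m\|_F^2=(1+o(1))\,m,\qquad\|G^\ell/\sqrt m\|_4^4=(2+o(1))\,m .$$
On $\Omega$, adding $\Delta^\ell$ changes either norm by at most $K$.

If $t=t_*+O(1)$, then $\alpha m^{1/4}\to\infty$, and so $\operatorname{Dim}=(\frac12+o(1))m$. At these times $Q_\ell$ is of order $\alpha^2m\asymp\sqrt{m\log m}$. By (9), it varies by only $O(\log m)$ over all permutations.

In general $\|f\|_\infty\le C\|W^\ell\|_{\rm op}\le C\|W^\ell\|_4$ on $\Omega$. If $\|f\|_\infty$ is bounded below, then
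$$\operatorname{Dim}=O(\alpha^4m^2+1)=O(\tau^2m\log m+1).$$
By (12), this is $o(m)$ for $t\ge t_*+\lambda^{-1}\log\log m$. ∎
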